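# Optimal Gradients for Diffusion Models at Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of a loss on the output of a diffusion model can be computed by solving the continuous adjoint equations. Blasingame and Liu proved that their AdjointDEIS solvers converge with orders one and two, assuming a Lipschitz network whose vector-Jacobian product is smooth along the solution. We determine the best error possible under these hypotheses. With $M$ network calls and any order $k\le c\sqrt{M\log M}$, it is
$$\Big(\frac{\Theta(k+k^2/\log M)}{M}\Big)^k,$$
with constants independent of $k$ and of the dimension. An explicit exponential integrator attains this error and tolerates inexact calls. In high dimension no deterministic solver does better, even with exact and adaptive calls. We also prove that the hypotheses hold with high probability for the ideal noise predictor of any bounded data distribution. For a finite data set, the resulting number of calls is polylogarithmic in the size of the set, its radius and the inverse accuracy.

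## 1 Introduction

Training-free guidance adjusts the initial noise, the conditioning or the weights of a diffusion model so as to lower a loss on the generated sample. Each update needs a gradient through the whole sampling process. The continuous adjoint method [3] obtains it from a second differential equation, at the price of one vector-Jacobian product (VJP) per evaluation.

Blasingame and Liu [1] applied exponential integrators [5, 6] to this equation. Their main theorem [1, Theorem 2.1] shows that the resulting solvers have order $k$ for $k=1,2$, and they leave higher orders open. Their hypotheses are economical: higher derivatives are required only of the VJP along the exact solution.

Any fixed order can be reached by classical multistep formulas, but that does not tell us what accuracy $M$ calls can buy. The error constants and stability limits of those formulas deteriorate with $k$. Moreover, the error carries a factor exponential in the Lipschitz constant, which a solver of fixed order offsets only with exponentially many steps. We therefore ask for the best error as a function of both $k$ and $M$.

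### 1.1 Contributions

First, we give a solver of every order for the gradients with respect to the noise, the conditioning and the weights. Its error bound is explicit and uniform in $k$ (Theorem 2.1).

Second, we prove a matching lower bound for all deterministic solvers (Theorem 2.2). The usual quadrature argument gives only $(ck/M)^k$. The additional term $k^2/\log M$ arises because a call reveals the derivative of the adjoint only as accurately as the adjoint is already known. When the VJP is analytic along the solution, the optimal rate in finite precision is $\exp(-\Theta(\sqrt{M\log M}))$ (Corollary 2.3).

Third, we remove the regularity hypotheses for ideal noise predictors (Theorem 3.1). This guarantee covers both passes and bounds the relative error of the gradient.

### 1.2 Diffusion Models

A diffusion model perturbs a data point $X$ to $\alpha_tX+\sigma_tG$, where $G$ is a standard Gaussian vector in $\mathbb R^d$. Let $p_t$ be the resulting law and let $\lambda_t=\log(\alpha_t/\sigma_t)$, which decreases strictly in $t$. Sampling runs from time $T$ to a final time, labelled $0$, at which $\sigma_0>0$. We write $\Lambda=\lambda_0-\lambda_T$.

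With a noise predictor $\boldsymbol\epsilon_\theta$ and conditioning $\mathbf z$, the probability flow ODE [4] is
$$\frac{d}{d\lambda}\Big(\frac{\mathbf x_\lambda}{\alpha_\lambda}\Big)=-e^{-\lambda}\boldsymbol\epsilon_\theta(\mathbf x_\lambda,\mathbf z,\lambda).\tag{1.1}$$
Vector norms are Euclidean, matrix norms are operator norms, and logarithms are natural.

## 2 Adjoint Diffusion ODEs

**Problem statement.** Given a differentiable loss $\mathcal L(\mathbf x_0)$, we want its gradients $\mathbf a_{\mathbf x}(T),\mathbf a_{\mathbf z}(T),\mathbf a_\theta(T)$ with respect to $\mathbf x_T,\mathbf z,\theta$, using at most $M$ network calls.

### 2.1 Simplified Formulation of the Adjoint Equations

Put $u=\lambda_0-\lambda\in[0,\Lambda]$ and $\mathbf b=(\alpha\mathbf a_{\mathbf x},\mathbf a_{\mathbf z},\mathbf a_\theta)$. The adjoint equations of (1.1), in the form of [1, Proposition 2.1], read
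$$\mathbf b'(u)=\mathbf A(u)\mathbf b(u),\qquad \mathbf b(0)=(\alpha_0\nabla\mathcal L(\mathbf x_0),\mathbf 0,\mathbf 0),\tag{2.1}$$
where
$$\mathbf A(u)(\mathbf v_{\mathbf x},\mathbf v_{\mathbf z},\mathbf v_\theta)=-e^{-\lambda}\big(\alpha\,\partial_{\mathbf x}\boldsymbol\epsilon_\theta^\top\mathbf v_{\mathbf x},\ \partial_{\mathbf z}\boldsymbol\epsilon_\theta^\top\mathbf v_{\mathbf x},\ \partial_\theta\boldsymbol\epsilon_\theta^\top\mathbf v_{\mathbf x}\big).$$
The Jacobians are taken along the sampling trajectory. One product $\mathbf A(u)\mathbf v$ costs one VJP and counts as one *call*. A call has *accuracy* $\eta$ if its error is at most $\eta L\|\mathbf v\|$, with $L$ as below.

**Assumption 2.1.** The matrix $\mathbf A$ is continuous, $\mathbf b\in C^{k+1}$, and on $[0,\Lambda]$
$$\|\mathbf A\|\le L,\qquad \|\mathbf b\|\le S,\qquad \|\mathbf b^{(k+1)}\|\le LS\,k!\,\rho^{-k}.$$
We normalize the constants so that $L\Lambda\ge1$ and $\rho\le\Lambda$.

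We have $\mathbf b'=-e^{-\lambda}\mathbf V$, where $\mathbf V$ stacks the scaled VJPs of [1]. So the assumption holds, for some constants, whenever the Jacobians are continuous and $\mathbf V$ has $k$ continuous total derivatives. This is the regularity used by the proof in [1].

### 2.2 Numerical Solvers of Every Order

We describe the solver for a general equation $\mathbf y'=\mathbf F(u,\mathbf y)$ on $[0,\Lambda]$, so that it can also be used for sampling. Let $c_1<\dots<c_k$ be the Gauss–Legendre nodes of $[0,1]$, let $l_j$ be their Lagrange polynomials, and put $\omega_{ij}=\int_0^{c_i}l_j$.

Given a Lipschitz bound $\ell$ and a number of steps $N\ge12\ell\Lambda$, set
$$h=\frac\Lambda N,\qquad u_n=nh,\qquad J=\Big\lceil\frac{13k}{\log(k/(\ell h))}\Big\rceil .$$

**AdjointGS-$k$.** For $n=0,\dots,N-1$, compute slopes $\mathbf g_1,\dots,\mathbf g_k$ as follows.

1. *Predict.* If $n=0$, set all slopes to zero. Otherwise set $\mathbf g_i=\sum_jl_j(1+c_i)\,\mathbf g_j^{\rm old}$, using the final slopes of the previous step.
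2. *Correct.* Perform $J$ Gauss–Seidel sweeps, or $NJ$ sweeps if $n=0$. A sweep overwrites, for $i=1,\dots,k$ in this order,
$$\mathbf g_i\leftarrow\mathbf F\Big(u_n+c_ih,\ \tilde{\mathbf y}(u_n)+h\sum_j\omega_{ij}\mathbf g_j\Big).$$
3. *Advance.* Set $\tilde{\mathbf y}(u_n+sh)=\tilde{\mathbf y}(u_n)+h\sum_j\mathbf g_j\int_0^sl_j$ for $0\le s\le1$.

The solver makes at most $2NkJ$ calls. Prediction loses $O(k)$ digits, and each sweep recovers at least a constant times $\log(k/(\ell h))$ digits. For (2.1) we take $\ell=3L/2$.

**Theorem 2.1 (Order $k$, uniformly in $k$).** *Let $k\ge1$, let Assumption 2.1 hold, and let the calls have accuracy $\eta\le1/2$. For every $N\ge18L\Lambda$, AdjointGS-$k$ satisfies*
$$\sup_u\|\tilde{\mathbf b}(u)-\mathbf b(u)\|\le\tfrac43SL\Lambda e^{2L\Lambda}\Big[\Big(\frac h\rho\Big)^k+\eta\Big].\tag{2.2}$$
*Given a budget $M\ge3$, put*
$$w=k+\frac{k^2}{\log M}.$$
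*If $M\ge\max\{(L\Lambda)^2,\ 8000L\Lambda w\}$, then the choice $N=\lfloor M/(210w)\rfloor$ uses at most $M$ calls and gives*
$$\sup_u\|\tilde{\mathbf b}(u)-\mathbf b(u)\|\le\tfrac43SL\Lambda e^{2L\Lambda}\Big[\Big(\frac{420\,w\Lambda}{\rho M}\Big)^k+\eta\Big].\tag{2.3}$$

The proof is in Appendix A. The factor multiplying $\eta$ does not grow with $k$ or $M$.

**Remark 2.1 (Computed trajectories).** Suppose the right side of (1.1) is $L$-Lipschitz in $\mathbf y=\mathbf x/\alpha$, and that $\|\mathbf y'\|\le B$ and $\|\mathbf y^{(k+1)}\|\le Bk!\rho^{-k}$. By Proposition A.2, the same solver finds the whole trajectory with error $O((h/\rho)^k)$. If $\mathbf A$ and $\nabla\mathcal L$ are Lipschitz in the state, this perturbs the calls and the initial value of (2.1) by $O((h/\rho)^k)$. A second use of that proposition bounds the end-to-end error by $O((h/\rho)^k)$, uniformly in $k$, once $(h/\rho)^k$ is small.

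### 2.3 Optimality

A *deterministic solver* may choose each time and each vector as any function of the earlier answers. It need not move forward in time, and its arithmetic is unrestricted.

**Theorem 2.2 (Matching lower bound).** *There is an absolute constant $c>0$ with the following property. Fix $L,S,\rho,\Lambda$ as in Assumption 2.1. Let $k\ge1$, $M\ge3$, $w\Lambda\le\rho M$ and $d\ge2M+2$. For every deterministic solver that makes at most $M$ exact calls, there are a network and a loss satisfying Assumption 2.1 for which*
$$\|\tilde{\mathbf b}(\Lambda)-\mathbf b(\Lambda)\|\ge\frac S2\Big(\frac{c\,w\Lambda}{\rho M}\Big)^k.$$
*This remains true if a call may also evaluate the network, a VJP or a Jacobian-vector product at an arbitrary state.*

The proof is in Appendix B. For fixed $L,S,\rho,\Lambda$, the two theorems determine the $k$-th root of the optimal error up to a constant factor, for all $k$ up to a constant multiple of $\sqrt{M\log M}$.

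In this range, a bound $C^k\,k!\rho^{-k}(\Lambda/M)^k$ with $C$ independent of $k$ is attainable exactly when $k=O(\log M)$. Beyond that point every deterministic solver pays an additional factor $(\Theta(k/\log M))^k$.

**Corollary 2.3 (Analytic VJPs).** *Fix $L,S,\rho,\Lambda$ and consider the problems that satisfy Assumption 2.1 for every $k$. There are $c,C>0$ such that the following hold for all large $M$.*

1. *With a suitable order and at most $M$ calls of accuracy $\eta\le1/2$, AdjointGS has error at most $C(e^{-c\sqrt{M\log M}}+\eta)$.*
2. *If $\eta\ge M^{-\sqrt{M\log M}}$ and $d\ge2M+2$, every deterministic solver with $M$ calls has worst-case error at least $e^{-C\sqrt{M\log M}}$.*

For example, with calls of accuracy $\varepsilon^2$, the number of calls needed for error $\varepsilon$ in high dimension is $\Theta(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$.

## 3 Ideal Noise Predictors

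The ideal predictor is $\boldsymbol\epsilon(\mathbf x,t)=\mathbb E[G\mid\alpha_tX+\sigma_tG=\mathbf x]$. Here it is convenient to use $\sigma$ as the integrating factor. With $\gamma=e^\lambda$, $\mathbf y=\mathbf x/\sigma$ and $\mathbf b=\sigma\mathbf a_{\mathbf x}$, the sampling and adjoint equations become
$$\frac{d\mathbf y}{d\lambda}=\mathbf y-\boldsymbol\epsilon=\gamma\,\mathbb E[X\mid\mathbf y],\qquad
\frac{d\mathbf b}{du}=\mathbf C\mathbf b,\qquad
\mathbf C=\mathbf I-\sigma\partial_{\mathbf x}\boldsymbol\epsilon^\top=\gamma^2\operatorname{Cov}(X\mid\mathbf y).\tag{3.1}$$
The conditioning is on $\gamma X+G=\mathbf y$. Each evaluation of either right side costs one network call.

For data of radius $R$, the worst-case Lipschitz constant is $(R\alpha_0/\sigma_0)^2$, so a direct Grönwall bound is exponential in this quantity. Typical trajectories behave much better. Let $n_{\rm cov}$ be the least number of sets of diameter at most $\sigma_0/\alpha_0$ that cover the support of the data, and put
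$$d_*=\min\{d,\ \log n_{\rm cov}\}.$$

**Theorem 3.1 (Gradients without regularity assumptions).** *Let the data have any distribution with $\|X\|\le R$. Suppose $\Lambda\ge1$ and $\sigma_T/\alpha_T\ge R$. For $\varepsilon,\delta\in(0,1/2)$, put $\mathcal H=1+d_*+\log(\Lambda/\delta)$. Apply the solver of Section 2.2 to the first equation in (3.1), and then to the second along the computed trajectory, with*
$$\ell=\Theta(\mathcal H),\qquad N=\Theta(\Lambda\mathcal H),\qquad k=\Theta\big(\Lambda\mathcal H+\log(1/\varepsilon)\big)$$
*and suitable absolute constants. This takes $O(\Lambda\mathcal Hk^2/\log k)$ calls. With probability at least $1-\delta$ over $\mathbf x_T\sim p_T$, for every prescribed initial adjoint $\mathbf a_{\mathbf x}(0)$,*
$$\|\tilde{\mathbf x}_0-\mathbf x_0\|\le\varepsilon\sigma_0,\qquad
\|\tilde{\mathbf a}_{\mathbf x}(T)-\mathbf a_{\mathbf x}(T)\|\le\varepsilon\|\mathbf a_{\mathbf x}(T)\|.$$

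The proof is in Appendix C. For $n$ data points we have $d_*\le\log n$, whatever their dimension, weights and separation. The radius then enters only through $\Lambda$, which can be taken to be $\max\{1,\log(R\alpha_0/\sigma_0)\}$. Starting from a Gaussian instead of $p_T$ adds their total variation distance to the failure probability.

## 4 Related Work

**Solvers for diffusion models.** Exponential integration of adjoint equations appears in [1, 7]. Rex [2] gives reversible exponential solvers of every fixed order, without bounds uniform in the order. The high-order guarantees of [9, 10, 11] concern the law of the sample, not gradients.

Gatmiry, Chen and Salim [9] bound all time derivatives of the ideal score along the flow. They sample in $\tilde O((R/\sigma)^2\operatorname{polylog}(1/\varepsilon))$ iterations. Theorem 3.1 follows their plan of combining smoothness in time with collocation, but its cost is polynomial in $d_*$ and $\log(R/\sigma)$. The use of covering numbers to control the posterior goes back at least to Li and Yan [12].

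**Collocation.** The closest general bound we know is due to Lee, Song and Vempala [8, Theorem 2.5]. For a Lipschitz field whose solution is approximated by piecewise polynomials with $D$ coefficients, they use $O(D\log(1/\varepsilon))$ calls. The table compares the guarantees for fixed $L,S,\rho,\Lambda$ and $k\le\log(1/\varepsilon)$.

| Result | Calls $M$ at order $k$ | Calls for analytic VJPs |
|---|---|---|
| AdjointDEIS [1] | $O(\varepsilon^{-1/k})$, $k\le2$ | $O(\varepsilon^{-1/2})$ |
| Collocation [8] | $O(k\,\varepsilon^{-1/k}\log(1/\varepsilon))$ | $O(\log^2(1/\varepsilon))$ |
| This paper | $\Theta\big(k\,\varepsilon^{-1/k}(1+k/\log M)\big)$ | $\Theta\big(\log^2(1/\varepsilon)/\log\log(1/\varepsilon)\big)$, in finite precision |

The saving over [8] is a factor of order at least $\log M$, and our lower bounds show that no more can be saved.

The components of our solver are known. Extrapolated starting values are standard [13], and correction sweeps underlie spectral deferred correction [14]. Wei and Huang [10] use Gauss–Seidel sweeps for diffusion sampling, and Yamamoto and Tanaka [15] analyse their fast convergence for Sinc collocation. Our contribution here is the uniform count of sweeps and its optimality.

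**Lower bounds.** The complexity of initial value problems at fixed smoothness is classical; see [16] and its references. Werschulz [17] optimizes the order within particular families of methods. Our proof uses squared fooling functions, as in quadrature lower bounds [18], and a resisting oracle with hidden orthogonal directions [19]. We link them by a determinant argument. To our knowledge this argument and the resulting term $k^2/\log M$ are new.

## 5 Conclusion

We have found the optimal error of deterministic adjoint solvers under the hypotheses of AdjointDEIS, uniformly in the order, together with an explicit solver that attains it. Letting the order grow also gives a polynomial bound on the cost of gradients for ideal predictors.

**Limitations.** The constants are not tuned and we report no experiments. The lower bound does not cover randomized solvers, or smaller classes with quantitative derivative bounds on the entire Jacobian. We do not claim that the exponents in Theorem 3.1 are optimal. Diffusion SDEs are not covered, since their trajectories are not smooth in time.

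**Broader impact.** Accurate gradients serve both controlled generation and adversarial uses, such as the face morphing studied in [1].

## References

[1] Z. W. Blasingame and C. Liu. AdjointDEIS: Efficient gradients for diffusion models. NeurIPS, 2024. arXiv:2405.15020.

[2] Z. W. Blasingame and C. Liu. Rex: A family of reversible exponential (stochastic) Runge-Kutta solvers. ICML, 2026. arXiv:2502.08834.

[3] R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud. Neural ordinary differential equations. NeurIPS, 2018.

[4] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[5] C. Lu et al. DPM-Solver: A fast ODE solver for diffusion probabilistic model sampling in around 10 steps. NeurIPS, 2022.

[6] Q. Zhang and Y. Chen. Fast sampling of diffusion models with exponential integrator. ICLR, 2023.

[7] J. Pan et al. AdjointDPM: Adjoint sensitivity method for gradient backpropagation of diffusion probabilistic models. ICLR, 2024.

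[8] Y. T. Lee, Z. Song and S. S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243.

[9] K. Gatmiry, S. Chen and A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.

[10] B. Wei and M. Huang. Higher-order diffusion sampling via Chebyshev interpolation and Gauss–Seidel iterations. arXiv:2606.10353.

[11] D. Z. Huang, J. Huang and Z. Lin. Fast convergence for high-order ODE solvers in diffusion probabilistic models. arXiv:2506.13061.

[12] G. Li and Y. Yan. Adapting to unknown low-dimensional structures in score-based diffusion models. NeurIPS, 2024.

[13] E. Hairer and G. Wanner. *Solving Ordinary Differential Equations II*. Springer, 1996.

[14] A. Dutt, L. Greengard and V. Rokhlin. Spectral deferred correction methods for ordinary differential equations. *BIT* 40, 2000.

[15] Y. Yamamoto and K. Tanaka. On solving nonlinear simultaneous equations arising from the double-exponential Sinc-collocation method for initial value problems. arXiv:2601.01007.

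[16] S. Heinrich. Complexity of initial value problems in Banach spaces. *J. Math. Phys. Anal. Geom.* 9, 2013.

[17] A. G. Werschulz. Computational complexity of one-step methods for systems of differential equations. *Math. Comp.* 34, 1980.

[18] N. S. Bakhvalov. On the optimal speed of integrating analytic functions. *USSR Comput. Math. Math. Phys.* 7, 1967.

[19] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

---

**Organization of the appendix.** Appendix A proves Theorem 2.1. Appendix B proves Theorem 2.2 and Corollary 2.3. Appendix C proves Theorem 3.1. Unless stated otherwise, $c$ and $C$ denote positive absolute constants whose values may change.

## A Proof of Theorem 2.1

### A.1 Polynomial Estimates

Write $\|\cdot\|_2$ for the norm of $L^2[0,1]$. The Gauss weights $\omega_j$ are positive, sum to one, and integrate polynomials of degree at most $2k-1$ exactly. Hence
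$$\|P\|_2^2=\sum_j\omega_j\|P(c_j)\|^2\qquad(\deg P<k).\tag{A.1}$$

A polynomial $P$ of degree less than $m$ satisfies
$$\|P(s)\|\le m\,r^{m-1}\|P\|_2,\tag{A.2}$$
where $r=1$ on $[0,1]$, $r=6$ on $[1,2]$, and $r=7$ at complex points within distance one of $[0,1]$.

To see this, expand $P$ in the orthonormal Legendre basis $\sqrt{2j+1}\,P_j(2s-1)$. Laplace's formula
$$P_j(x)=\frac1\pi\int_0^\pi\big(x+\sqrt{x^2-1}\cos\phi\big)^j\,d\phi$$
gives $|P_j(2s-1)|\le r^j$ on each region. Now apply Cauchy–Schwarz and $\sum_{j<m}(2j+1)=m^2$.

### A.2 The Integration Matrix Is Almost Triangular

**Lemma A.1.** *For every $s\in[0,1]$ and every $i$,*
$$\sum_j\Big|\int_0^sl_j\Big|\le1,\qquad \sum_{j\ge i}|\omega_{ij}|\le\beta:=\min\{1,\ 3k^{-1/5}\}.$$

*Proof.* Let $\chi$ be the indicator of $[0,s]$, and let $\Pi$ be the orthogonal projection onto polynomials of degree less than $k$. Gauss quadrature gives
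$$\int_0^sl_j=\int_0^1(\Pi\chi)\,l_j=\omega_j\,\Pi\chi(c_j).$$
By Cauchy–Schwarz and (A.1), the first sum is at most $\|\Pi\chi\|_2\le1$.

For the second claim we may assume $k\ge2$. Take $s=c_i$ and $a=k^{-2/5}$, and define
$$P(x)=\mathbb P\Big(\frac{\operatorname{Bin}(k-1,x)}{k-1}\le c_i-a\Big).$$
This polynomial has degree less than $k$ and maps $[0,1]$ into $[0,1]$. By Chebyshev's inequality, $P\le\kappa$ on $[c_i,1]$ and $1-P\le\kappa$ on $[0,c_i-2a]$, where
$$\kappa=\frac1{4(k-1)a^2}\le\tfrac12k^{-1/5}.$$
Thus $\|\chi-P\|_2\le\kappa+\sqrt{2a}$. Since $\Pi P=P$, (A.1) yields
$$\sum_{j\ge i}\omega_j|\Pi\chi(c_j)|\le\kappa+\|\Pi(\chi-P)\|_2\le2\kappa+\sqrt{2a}\le3k^{-1/5}.\qquad\square$$

### A.3 The Global Error

**Proposition A.2.** *Let $\mathbf y\in C^{k+1}[0,\Lambda]$ satisfy $\|\mathbf y'\|\le B$ and $\|\mathbf y^{(k+1)}\|\le Bk!\rho^{-k}$, with $\rho\le\Lambda$. Suppose the answer $\tilde{\mathbf F}$ to each call at $(u,\mathbf v)$ satisfies*
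$$\|\tilde{\mathbf F}-\mathbf y'(u)\|\le\ell\|\mathbf v-\mathbf y(u)\|+\nu.\tag{A.3}$$
*Let $\ell h\le1/12$, let $\tau=B(h/\rho)^k$, and let $e_0$ be the initial error. Then*
$$\sup_u\|\tilde{\mathbf y}(u)-\mathbf y(u)\|\le\Delta:=e_0+\tfrac43\Lambda e^{4\ell\Lambda/3}(\ell e_0+\tau+\nu).$$
*Moreover, every call after the first step has $\|\mathbf v-\mathbf y(u)\|\le12^k\Delta$.*

*Proof.* Put $e_n=\sup_{u\le u_n}\|\tilde{\mathbf y}(u)-\mathbf y(u)\|$. During step $n$, call $\max_j\|\mathbf g_j-\mathbf y'(u_n+c_jh)\|$ the *slope error*. Let $E_n$ be its final value, and set $E_{-1}=0$.

By the interpolation remainder formula, the interpolant of $\mathbf y'$ at the nodes of a step has error at most $\tau$ on that step. Its error on the next step is at most $2^k\tau$.

*One sweep.* Let $E$ and $E^+$ be the slope errors before and after a sweep. The $i$-th call uses new slopes for $j<i$ and old slopes for $j\ge i$. By Lemma A.1 and (A.3),
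$$E^+\le\ell\,(e_n+h\tau+hE^++h\beta E)+\nu.$$
Hence $E^+\le\vartheta E+\frac{12}{11}r_n$, where
$$r_n=\ell e_n+\frac\tau{12}+\nu,\qquad
\vartheta=\tfrac{12}{11}\ell h\beta\le\min\Big\{\frac1{11},\ \Big(\frac{\ell h}k\Big)^{1/5}\Big\}.$$
If $E^{\rm pred}$ is the slope error after prediction, then the slope error after $j$ sweeps is at most
$$\vartheta^jE^{\rm pred}+\tfrac65r_n.\tag{A.4}$$
The choice of $J$ gives $\vartheta^J\le e^{-13k/5}\le12^{-k}$.

*Prediction.* For $n\ge1$, (A.1) and (A.2) give
$$E^{\rm pred}\le2^k\tau+k6^{k-1}E_{n-1}\le2^k\tau+12^{k-1}E_{n-1}.\tag{A.5}$$
For $n=0$ we have $E^{\rm pred}\le B$. Since $\rho\le\Lambda$, we also have $\vartheta^{NJ}B\le(12N)^{-k}B\le\tau/12$. In both cases,
$$E_n\le\tfrac1{12}E_{n-1}+\tfrac4{15}\tau+\tfrac65(\ell e_n+\nu).$$
As $e_n$ is nondecreasing, induction gives $E_n\le\frac13\tau+\frac43(\ell e_n+\nu)$.

*Accumulation.* Put $Z_n=\ell e_n+\tau+\nu$. By Lemma A.1,
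$$e_{n+1}\le e_n+h(E_n+\tau)\le e_n+\tfrac43hZ_n.$$
So $Z_{n+1}\le(1+\frac43\ell h)Z_n$, and summing the increments gives $e_N\le\Delta$.

Finally, each of $e_n$, $h\tau$, $hE_{n-1}$ and $\frac65hr_n$ is at most $\Delta$. By (A.4) and (A.5), a call in step $n\ge1$ lies within $(3+2^k+12^{k-1})\Delta\le12^k\Delta$ of the solution. $\square$

### A.4 Application to the Adjoint Equation

For (2.1), the answer to a call differs from $\mathbf b'(u)$ by at most
$$L\|\mathbf v-\mathbf b\|+\eta L\|\mathbf v\|\le\tfrac32L\|\mathbf v-\mathbf b\|+\eta LS.$$
Proposition A.2 with $\ell=3L/2$, $B=LS$, $\nu=\eta LS$ and $e_0=0$ gives (2.2).

For (2.3), note that $N\ge M/(420w)\ge18L\Lambda$. Put $Q=k/(\ell h)$, so that $Q\ge12k$. Using $w\le2k^2$, we get
$$\sqrt M\le\frac M{L\Lambda}\le\frac{420wN}{L\Lambda}=630\,\frac wk\,Q\le105Q^2\le Q^4.$$
Therefore $J\le1+104k/\log M$, and the number of calls is at most $2NkJ\le208Nw\le M$. Substituting $h\le420w\Lambda/M$ into (2.2) finishes the proof. $\square$

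## B Proofs of Theorem 2.2 and Corollary 2.3

### B.1 Reduction to a Linear Equation

By rescaling, assume $\Lambda=1$ and $S=2$. Then $L\ge1$, $\rho\le1$ and $k\le w\le\rho M$. Fix a unit vector $\mathbf e_0$. We construct a continuous $d\times d$ matrix $\mathbf A$ and a solution of $\mathbf b'=\mathbf A\mathbf b$ with
$$\mathbf b(0)=\mathbf e_0,\qquad\|\mathbf A\|\le1,\qquad\|\mathbf b^{(j+1)}\|\le j!\rho^{-j}\quad(0\le j\le k).\tag{B.1}$$
These conditions imply Assumption 2.1.

Every such equation is an adjoint diffusion ODE. Take $\boldsymbol\epsilon_\theta=-\sigma^{-1}\mathbf A(u)^\top\mathbf x$, independent of $\mathbf z$ and $\theta$, with $\mathbf x_T=\mathbf 0$ and $\mathcal L(\mathbf x)=\langle\mathbf e_0,\mathbf x\rangle/\alpha_0$.

For this network, each permitted call reveals $\mathbf A(u)\mathbf v$ or $\mathbf A(u)^\top\mathbf v$ for one pair $(u,\mathbf v)$. We let the solver see both. We may assume that it makes exactly $M$ calls $(u_i,\mathbf v_i)$.

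### B.2 Squared Bumps

Let $\mathcal Q$ be the $k$-dimensional space of polynomials $(s(1-s))^kP(s)$ with $\deg P<k$, and put $\Gamma=7^{8k}$. For $q\in\mathcal Q$ with $\|q\|_2\le1$, $s\in[0,1]$ and $j\ge0$,
$$|(q^2)^{(j)}(s)|\le\Gamma j!,\qquad q(s)^2\le\Gamma s^{2k},\qquad\int_0^sq^2\ge\frac{s\,q(s)^2}{9k^2}.\tag{B.2}$$
Indeed, (A.2) gives $|q|\le3k\,7^{3k-1}\le7^{4k}$ within distance one of $[0,1]$. The first bound is then Cauchy's estimate. The second is the maximum principle for $q^2/s^{2k}$ on the unit disc. The third is (A.2) rescaled to $[0,s]$.

Transplant such polynomials to disjoint cells of length $H\le\rho$, and extend by zero. The function $\Gamma^{-1}(H/\rho)^kq^2$ is then $C^k$, and its $j$-th derivative is bounded by $j!\rho^{-j}$ for $j\le k$. We call a function with these two properties *admissible*.

**Lemma B.1.** *For any $M$ times, there is an admissible $\varphi\ge0$, supported in $[0,\frac12]$ and vanishing at those times, such that*
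$$\int_0^1\varphi=\zeta:=\frac1{4\Gamma}\Big(\frac k{6\rho M}\Big)^k.$$

*Proof.* Divide $[0,\frac12]$ into $\lceil2M/k\rceil$ equal cells. Their length lies between $k/(6M)$ and $\rho$. At least half of them contain fewer than $k$ of the times in their interior.

On each such cell choose $q\in\mathcal Q$ of unit norm that vanishes at those times. The resulting admissible function has integral at least $\zeta$. Scale it down to obtain equality. $\square$

The value $\zeta$ does not depend on the times. This lets us choose $\varphi$ after all calls have been answered.

### B.3 Proof of Theorem 2.2 when $k\le\log M$

Answer every call with zero, and apply Lemma B.1 to the queried times. Let $\mathbf e_1$ be a unit vector orthogonal to $\mathbf e_0$. Both matrices $\pm\varphi\,\mathbf e_1\mathbf e_0^\top$ agree with the answers and satisfy (B.1).

Their solutions end at $\mathbf e_0\pm\zeta\mathbf e_1$, so the error is at least $\zeta$ for one of them. Since $w\le2k$, this proves the claim.

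### B.4 Proof of Theorem 2.2 when $k>\log M$

**Parameters.** Divide $[\frac12,1]$ into $n=\lceil M\log M/k^2\rceil$ cells of length $H=1/(2n)$. Since $w/2\le k^2/\log M\le\rho M$, we have
$$\frac w{8M}\le H\le\rho.$$
Let $\mathcal Q^n$ be the $nk$-dimensional space of functions that vanish on $[0,\frac12]$ and belong to $\mathcal Q$ on each cell. Give it the norm $\|q\|^2=H^{-1}\int_0^1q^2$. Set
$$a=\Gamma^{-1}(H/\rho)^k,\qquad s_0=(7^{11}M)^{-1/2},\qquad K=\frac{36Mk^2}{Hs_0}.$$
Because $k\le M\le e^k$ and $H\ge1/(8M)$,
$$s_0^{2k}\le\frac\zeta{4M},\qquad1+K\le M^C.\tag{B.3}$$
Call a time *active* if it lies in one of these cells with local coordinate in $[s_0,1)$.

**A sequence of ellipsoids.** Start from the quadratic form $\mathcal E_1(q)=\|q\|^2$. When the $i$-th call arrives, define $q_i$ and $\mathcal E_{i+1}$ as follows.

- If $u_i$ is not active, put $q_i=0$ and $\mathcal E_{i+1}=\mathcal E_i$.
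- If $u_i$ is active, let $q_i$ maximize $q(u_i)^2$ subject to $\mathcal E_i(q)\le1$. Let $\kappa_i>0$ be the maximum, and put $\mathcal E_{i+1}(q)=\mathcal E_i(q)+Kq(u_i)^2/\kappa_i$.

If the vector $f_i$ represents evaluation at $u_i$ in an orthonormal basis, then $\kappa_i=f_i^\top\mathcal E_i^{-1}f_i$. So an active call multiplies the determinant by exactly $1+K$. The least eigenvalue of $\mathcal E_{M+1}$ is therefore at most $(1+K)^{M/(nk)}$.

Since $M/(nk)\le k/\log M$, (B.3) gives a function $q_{M+1}$ with
$$\mathcal E_{M+1}(q_{M+1})\le1,\qquad\|q_{M+1}\|^2\ge e^{-Ck}.\tag{B.4}$$

**The coordinates of the solution.** Let $\varphi$ be given by Lemma B.1 for the final list of times. Define $\psi_0=1$ and
$$\psi_m(u)=\frac1{4M}\int_0^u\big(\varphi+aq_m^2\big),\qquad1\le m\le M+1.$$
Each function $4M\psi_m'$ is admissible, because $\|q_m\|\le1$ and the two summands live on different halves of $[0,1]$. On $[\frac12,1]$, the function $\psi_m$ is positive and is determined by $q_m$ and $\zeta$ alone.

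We claim that
$$\psi_m'(u_i)\le\frac{\psi_i(u_i)}{4M}\qquad\text{whenever }m>i\text{ and }u_i>\tfrac12.\tag{B.5}$$
Suppose $u_i$ is active. The forms increase, so $\mathcal E_{i+1}(q_m)\le1$, and hence $q_m(u_i)^2\le\kappa_i/K$. On the other hand, (B.2) gives $\int_0^{u_i}q_i^2\ge Hs_0\kappa_i/(9k^2)$. The choice of $K$ now yields (B.5).

Suppose $u_i$ is not active. Then (B.2) gives $aq_m(u_i)^2\le s_0^{2k}$, while $\psi_i(u_i)\ge\zeta/(4M)$. So (B.5) follows from (B.3).

**The answers.** At the $i$-th call, choose a unit vector $\mathbf e_i$ orthogonal to $\mathbf e_0,\dots,\mathbf e_{i-1}$ and to $\mathbf v_1,\dots,\mathbf v_i$. At the end, choose a unit vector $\mathbf e_{M+1}$ orthogonal to all the earlier vectors. This is possible because $d\ge2M+2$.

For a queried time $t>\frac12$, let $\pi_t(m)$ be the largest $i<m$ with $u_i=t$, or $0$ if there is none. For $u>\frac12$ define
$$\mathbf A_t(u)=\sum_{m=1}^{M+1}\frac{\psi_m'(u)}{\psi_{\pi_t(m)}(u)}\,\mathbf e_m\mathbf e_{\pi_t(m)}^\top.\tag{B.6}$$
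If $u_i\le\frac12$, answer the $i$-th call with zero. Otherwise answer it using only the terms $m\le i$ of $\mathbf A_{u_i}(u_i)$. Those terms are determined by the first $i$ calls, so the interaction is well defined.

The omitted terms do not change either answer. If $m>i$, then $\pi_{u_i}(m)\ge i$, so both $\mathbf e_m$ and $\mathbf e_{\pi_{u_i}(m)}$ are orthogonal to $\mathbf v_i$.

**An equation consistent with the answers.** Put
$$\mathbf b=\sum_{m=0}^{M+1}\psi_m\mathbf e_m,\qquad\mathbf A_\circ(u)=\mathbf b'(u)\,\mathbf e_0^\top.$$
Since $(M+1)/(4M)\le\frac13$, the function $\mathbf b$ satisfies the derivative bounds in (B.1), and $\|\mathbf A_\circ\|\le\frac13$. The matrix $\mathbf A_\circ$ vanishes at the queried times in $[0,\frac12]$.

Both $\mathbf A_\circ$ and every $\mathbf A_t$ map $\mathbf b(u)$ to $\mathbf b'(u)$. By admissibility and (B.5), each coefficient in (B.6) is at most $1/(4M)$ at $u=t$. Thus $\|\mathbf A_t(u)\|\le1$ for $u$ near $t$.

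Take disjoint neighbourhoods of this kind around the distinct queried times $t>\frac12$. Let $\chi_t$ be smooth cutoffs supported in them, with values in $[0,1]$ and $\chi_t(t)=1$. Then
$$\mathbf A=\Big(1-\sum_t\chi_t\Big)\mathbf A_\circ+\sum_t\chi_t\mathbf A_t$$
is continuous, satisfies $\|\mathbf A\|\le1$ and $\mathbf A\mathbf b=\mathbf b'$, and reproduces every answer.

**The error.** Replacing $\mathbf e_{M+1}$ by its negative gives a second instance with the same answers. On one of the two instances the error is at least $\psi_{M+1}(1)$. By (B.4), $H\ge w/(8M)$ and $M\le e^k$,
$$\psi_{M+1}(1)\ge\frac{aH}{4M}\,e^{-Ck}\ge\Big(\frac{cw}{\rho M}\Big)^k.\qquad\square$$

### B.5 Proof of Corollary 2.3

For the upper bound take $k=\lfloor c_1\sqrt{M\log M}\rfloor$, so that $w\le c_1^2M+o(M)$. If $c_1$ is small in terms of $L,\rho,\Lambda$, then for large $M$ the bound (2.3) applies with $420w\Lambda/(\rho M)\le1/e$.

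For the lower bound, repeat Section B.4 with the single cell $[0,1]$ and
$$k=\lceil\sqrt{M\log M}\,\rceil,\qquad n=H=1,\qquad a=\Gamma^{-1},\qquad s_0=1/M,\qquad\varphi=0.$$
Use (B.6) only near active queried times, where its denominators are positive and (B.5) holds as before.

At the other queried times keep $\mathbf A=\mathbf A_\circ$ and answer zero. These answers have the permitted accuracy, because (B.2) gives $\|\mathbf A_\circ\|\le M^{-2k}\le\eta$ there.

Now $\mathbf b$ is a polynomial, and (B.2) gives the derivative bounds in (B.1) for every $j$. Since $M/k\le k/\log M$, (B.4) still holds. The error is therefore at least $e^{-Ck}/(4M\Gamma)\ge e^{-C'\sqrt{M\log M}}$. $\square$

## C Proof of Theorem 3.1

Throughout this section we replace $\mathcal H$ by a sufficiently large absolute multiple of itself.

### C.1 Concentration of the Posterior

Fix $\gamma\le e^{\lambda_0}$ and let $Y=\gamma X+G$. Let $X'$ be a conditionally independent copy of $X$ given $Y$, and put
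$$G'=Y-\gamma X',\qquad W=\|G-G'\|^2+\big|\|G\|^2-\|G'\|^2\big|.$$

**Lemma C.1.** $\mathbb E\,e^{W/32}\le e^{1+d_*}$.

*Proof.* Both $G$ and $G'$ are standard Gaussian, and $W\le3\|G\|^2+3\|G'\|^2$. Cauchy–Schwarz gives
$$\mathbb Ee^{W/32}\le\mathbb Ee^{3\|G\|^2/16}=(8/5)^{d/2}\le e^d.$$

For the bound in terms of $n_{\rm cov}$, let $\phi$ and $p$ be the densities of $G$ and $Y$. Put $I=\phi(G)/p(Y)$ and $I'=\phi(G')/p(Y)$. Partition the support of the data into at most $n_{\rm cov}$ Borel cells of diameter at most $1/\gamma$.

If $x$ lies in a cell of mass $\mu>0$ and mean $\bar x$, Jensen's inequality gives
$$\frac{p(\gamma x+g)}{\phi(g)}\ge\mu\exp\Big(\gamma\langle g,\bar x-x\rangle-\tfrac12\Big).$$
Hence $\mathbb E[I\mid X=x]\le e/\mu$. Summing over the cells, $\mathbb E\sqrt{II'}\le\mathbb EI\le e\,n_{\rm cov}$.

Relative to two copies of the data law and Lebesgue measure, $(X,X',Y)$ has density $\phi(g)\phi(g')/p(y)$, where $g=y-\gamma x$ and $g'=y-\gamma x'$. Dividing this density by $\sqrt{II'}$ leaves
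$$\sqrt{\phi(g)\phi(g')}=\phi(m)\,e^{-\|D\|^2/8},\qquad D=g-g',\quad m=\tfrac12(g+g').$$
Here $D$ does not depend on $y$, and $W=\|D\|^2+2|\langle D,m\rangle|$. Integrating over $y$ gives
$$\mathbb E\frac{e^{W/16}}{\sqrt{II'}}\le\sup_D\,2\exp\Big(\big(\tfrac1{16}+\tfrac1{128}-\tfrac18\big)\|D\|^2\Big)=2.$$
By Cauchy–Schwarz, $\mathbb Ee^{W/32}\le\sqrt{2e\,n_{\rm cov}}\le e\,n_{\rm cov}$. $\square$

### C.2 Typical Trajectories Are Analytic

Call a point $(\lambda_*,\mathbf y_*)$ *good* if $\mathbb E[e^{W/32}\mid Y=\mathbf y_*]\le e^{\mathcal H}$ at $\gamma=e^{\lambda_*}$. Fix a good point and write $\mathbb E_*$ for the posterior expectation there. Put
$$\mathbf m=e^{\lambda_*}\mathbb E_*X,\qquad\xi=e^{\lambda_*}X-\mathbf m,\qquad\bar G=\mathbf y_*-\mathbf m,\qquad U=\mathbb E_*[W\mid X].$$
Then $G=\bar G-\xi$, so
$$\mathbb E_*\big[\|G-G'\|^2\mid X\big]=\|\xi\|^2+\mathbb E_*\|\xi\|^2,$$
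$$\|G\|^2-\mathbb E_*\|G'\|^2=-2\bar G^\top\xi+\|\xi\|^2-\mathbb E_*\|\xi\|^2.$$
These identities and Jensen's inequality give
$$\|\xi\|^2\le U,\qquad2|\bar G^\top\xi|\le U,\qquad\mathbb E_*e^{U/(32\mathcal H)}\le e.\tag{C.1}$$

Use the coordinates $\lambda=\lambda_*+s$ and $\mathbf y=\mathbf y_*+(e^s-1)\mathbf m+\mathbf r$. Then $\mathbf y-e^\lambda X=\bar G+\mathbf r-e^s\xi$. The posterior expectation at $(\lambda,\mathbf y)$ is therefore $\langle f\rangle=\mathbb E_*[fe^\Theta]/\mathbb E_*e^\Theta$, where
$$\Theta=(e^s-1)\,\bar G^\top\xi+e^s\,\mathbf r^\top\xi-\tfrac12(e^{2s}-1)\|\xi\|^2.$$
In these coordinates (3.1) gives
$$\frac{d\mathbf r}{ds}=e^s\langle\xi\rangle,\qquad\mathbf C=e^{2s}\big(\langle\xi\xi^\top\rangle-\langle\xi\rangle\langle\xi\rangle^\top\big).\tag{C.2}$$

Now allow complex values with $|s|\le c_0/\mathcal H$ and $\|\mathbf r\|\le c_0/\sqrt{\mathcal H}$. By (C.1), $|\Theta|\le Cc_0(1+U/\mathcal H)$. For a small absolute $c_0$, the exponential moment in (C.1) then implies
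$$|\mathbb E_*e^\Theta-1|\le\mathbb E_*\big[|\Theta|e^{|\Theta|}\big]\le\tfrac12,\qquad
\mathbb E_*\big[\|\xi\|^je^{|\Theta|}\big]\le C\mathcal H^{j/2}\quad(j=1,2).$$
So the two expressions in (C.2) are holomorphic on this region. They are bounded by $C\sqrt{\mathcal H}$ and by $L_0=C\mathcal H$, respectively.

Put $r_0=c_0/(4\sqrt{\mathcal H})$ and $\rho=c_1/\mathcal H$, with $c_1$ small enough that, in particular, $L_0\rho\le1$. By the existence theorem for holomorphic ODEs, the solution with $\mathbf r(0)=\mathbf 0$ extends to $|s|\le2\rho$ and satisfies $\|\mathbf r(s)\|\le r_0$ there. By Cauchy's estimate, $\mathbf C$ is $C\mathcal H^{3/2}$-Lipschitz in the state on $\|\mathbf r\|\le2r_0$.

Take a grid of spacing at most $\rho$ in $[\lambda_T,\lambda_0]$, with $O(\Lambda\mathcal H)$ points. The data are bounded, so the flow exists globally and has marginals $p_t$ [4]. By Lemma C.1 and Markov's inequality, the trajectory is good at every grid point, except with probability
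$$C\Lambda\mathcal H\,e^{1+d_*-\mathcal H}\le\delta.$$

Work on this event from now on, and put $L=eL_0$. Cauchy's estimates on discs of radius $\rho$ give, for every $j\ge0$,
$$\|\mathbf y^{(j+1)}\|\le Bj!\rho^{-j},\qquad\|\mathbf b^{(j+1)}\|\le LSj!\rho^{-j},\tag{C.3}$$
where $B=Ce^\Lambda\sqrt{\mathcal H}$ and $S=\sup_u\|\mathbf b(u)\|$. The first bound uses $\|\mathbf m\|\le e^{\lambda_0}R\le e^\Lambda$. The second uses that the solution of the linear equation extends to each disc with norm at most $e^{L_0\rho}S\le eS$.

### C.3 The Two Passes

Take $\ell=3L/2$, and choose $N=\Theta(\Lambda\mathcal H)$ so that $h\le\min\{\rho/100,\ 1/(18L)\}$.

**Sampling.** Condition (A.3) holds with $\nu=0$ for calls within distance $r_0$ of the trajectory. In the first step it holds for all calls, since there $\|\mathbf C\|\le\gamma^2R^2\le e^{2h}\le L$ at every state.

For the analysis, modify the answers so that any later call outside this tube returns the exact derivative $\mathbf y'$. Proposition A.2 applies to the modified run, with
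$$\Delta\le\tfrac43\Lambda Be^{2L\Lambda}100^{-k}\le e^{C\Lambda\mathcal H}100^{-k}.$$
For $k\ge C'(\Lambda\mathcal H+\log(1/\varepsilon))$ with $C'$ large, we have $12^k\Delta\le r_0$ and $\Delta\le\varepsilon$. By the last assertion of that proposition, no answer is ever modified. So the actual run has the same error bound, and $\|\tilde{\mathbf x}_0-\mathbf x_0\|\le\varepsilon\sigma_0$.

**The adjoint.** Evaluating $\mathbf C$ along the computed trajectory gives calls of accuracy $\eta\le C\sqrt{\mathcal H}\,\Delta$. By (C.3), Assumption 2.1 holds for the linear equation in (3.1). The proof of (2.2) uses nothing else about the matrix. After enlarging $C'$, we have $\eta\le1/2$ and
$$\|\tilde{\mathbf b}(\Lambda)-\mathbf b(\Lambda)\|\le e^{C\Lambda\mathcal H}100^{-k}S\le\varepsilon S.$$

At real points $\mathbf C$ is a covariance matrix, so $\frac d{du}\|\mathbf b\|^2=2\mathbf b^\top\mathbf C\mathbf b\ge0$. Hence $S=\|\mathbf b(\Lambda)\|$, and dividing by $\sigma_T$ gives the relative error bound.

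Finally, $k/(\ell h)\ge12k$, so $J=O(k/\log k)$. The two passes together use at most $4NkJ=O(\Lambda\mathcal Hk^2/\log k)$ calls. $\square$
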